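# A RESOLVENT CRITERION FOR THE LOCAL MINIMUM PRINCIPLE BEYOND HESSENBERG DIFFERENTIAL-ALGEBRAIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local minimum principle of Martens and Gerdts involves only the linearization of a differential-algebraic equation (DAE) along the minimizer, but it assumes Hessenberg structure for the nonlinear DAE. We study how much of this structure can be dropped, at any index $k\ge2$, for smooth data, Lipschitz continuous minimizers and regular mixed constraints. Let the algebraic variables enter the hidden constraints one differentiation early, through a matrix $M$ that vanishes along the minimizer. The principle remains valid if $(I+i\omega M)^{-1}$ is bounded near the minimizer, uniformly in $\omega\in\mathbb R$. For classes of matrices closed under nonnegative scaling and under $M\mapsto\operatorname{diag}(M,M)$, this condition is also necessary. If the algebraic variables enter two or more differentiations early, the principle can fail even when the matrix is confined to any prescribed line through the origin. These counterexamples agree with a Hessenberg DAE to infinite order along the minimizer.

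*Mathematics Subject Classification.* 49K15, 34A09.

*Key words and phrases.* Optimal control, differential-algebraic equation, Hessenberg form, local minimum principle, resolvent condition.

## 1. Introduction

The purpose of this paper is to find out how far the necessary conditions of Martens and Gerdts [10] extend beyond Hessenberg DAEs, a direction proposed in their conclusions. Their index condition and their adjoint equations can be written down from the linearization along the minimizer alone. It is therefore natural to keep this linearization and to ask which nonlinear terms may violate the Hessenberg pattern.

Minimum principles were obtained in [14] for index one, in [4] for index two, in [15] for Hessenberg systems up to index three, and in [10] for Hessenberg systems of every index. Unstructured DAEs are treated in [7] under constant rank hypotheses on a derivative array. In [9] singular Jacobians are admitted under calmness and a weak basic constraint qualification. That qualification fails for the algebraic equation considered below, whose derivative along the minimizer is nonzero but involves only the differential state. Nonregular mixed inequalities are studied in [1], and asymptotic optimality conditions in [11]. Linearization of DAEs, and the dependence of the index on the point, are discussed in [3, 8].

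The main analytic difficulty is an equation whose leading coefficient vanishes along the reference solution and has no constant rank nearby. Moser [12] and Kato [5] solved such degenerate equations under symmetry and positivity hypotheses. We replace their energy estimates by a maximum norm estimate that needs only a resolvent bound. It uses an argument of Boyd and Doyle [2]. Obstructions that are invisible to every order of a power series, as in our counterexamples, are familiar from exponential asymptotics [6].

We work with the following problem **(OCP)** on $[0,1]$, in which all functions are of class $C^\infty$.

Minimize $\varphi(x(1))$ over $x\in W^{1,\infty}$ and $y,u\in L^\infty$, subject to

$$\dot x=f(x,y,u),\qquad 0=g(x,y,u),\qquad D(x(0)-x^0)=0 \tag{1.1}$$

and to the mixed constraints $c(x,y,u)\le0$.

Both $y$ and $g$ have $n_y$ components. We write $w=(y,u)$ and $z=(x,w)$, fix an index $k\ge2$, and put $m=k-1$. Explicit dependence on time is included by adding $t$ as a state with a prescribed initial value. The hidden constraints are

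$$\gamma_0:=g,\qquad \gamma_{j+1}:=\gamma_{j,x}\,f\quad\text{as long as $\gamma_j$ does not depend on $w$.}$$

For $0\le d\le m$ we say that the DAE has *defect at most $d$* if $\gamma_j$ is independent of $w$ for all $j<m-d$.

In a Hessenberg DAE we have $x=(x_1,\dots,x_m)$ and $g=g(x_m)$, and $f_j$ depends only on $x_{j-1},\dots,x_m$ for $j\ge2$. Its defect is zero. At index two, every DAE (1.1) has defect at most one.

Section 2 lists the assumptions. Section 3 proves the minimum principle for defect one under a resolvent condition, with any number of algebraic variables. Section 4 constructs the counterexamples and proves the converse for classes closed under scaling and doubling. Section 5 contains polynomial examples.

## 2. Preliminaries

Subscripts $x,y,u,w,z$ on the data denote partial derivatives, and $[t]$ denotes evaluation at the reference process $\hat z(t)$. Matrix norms are spectral norms. A weak local minimizer is a local minimizer in $W^{1,\infty}\times L^\infty\times L^\infty$. We use the following assumptions.

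**(H1)** The process $\hat z$ is feasible and Lipschitz continuous.

**(H2)** The matrices $H_0=g_x[t]$ and $H_{j+1}=\dot H_j+H_jf_x[t]$, $0\le j<m$, are Lipschitz continuous. For every $t$,
$$g_w[t]=0,\qquad H_jf_w[t]=0\ \ (j\le m-2),\qquad B(t):=H_{m-1}f_y[t]\ \text{ is nonsingular}.$$
The matrix $E$ with block rows $H_{m-1}(0),\dots,H_0(0),D$ has full row rank.

We put $\Lambda=(\Lambda_x,B,\Lambda_u):=(H_m,\ H_{m-1}f_y[t],\ H_{m-1}f_u[t])$.

**(H3)** For every $t$ there is a vector $w$ with $(B,\Lambda_u)(t)\,w=0$ and $c_{i,w}[t]\,w>0$ for all $i$ with $c_i[t]=0$.

For a Hessenberg DAE and a Lipschitz process, (H2) follows from (A2) and (A3) of [10]. In that case $\Lambda$ is the Jacobian of the last hidden constraint $g_0$ of [10]. The rank condition of [10, Theorem 3.1] implies (H3).

The *local minimum principle* holds at $\hat z$ if there are $\ell_0\ge0$, $\lambda\in W^{1,\infty}$, $\lambda_g,\eta\in L^\infty$ and a vector $\lambda_0$, not all zero, such that almost everywhere

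$$\begin{gathered}(\dot\lambda^\top,0,0)+\lambda^\top f_z[t]+\lambda_g^\top\Lambda+\eta^\top c_z[t]=0,\qquad \eta\ge0,\qquad \eta^\top c[t]=0,\\ \lambda(0)=-E^\top\lambda_0,\qquad \lambda(1)^\top=\ell_0\,\varphi'(\hat x(1)).\end{gathered}\tag{2.1}$$

For Hessenberg DAEs this is the conclusion of [10, Theorem 3.1]. The linearized system for $\zeta=(\zeta_x,\zeta_y,\zeta_u)$ is

$$\dot\zeta_x=f_z[t]\zeta,\qquad \Lambda\zeta=0,\qquad E\zeta_x(0)=0. \tag{2.2}$$

If there are no mixed constraints, then (2.1) implies

$$\varphi'(\hat x(1))\,\zeta_x(1)=0\quad\text{for every solution of (2.2).}\tag{2.3}$$

Indeed, $\lambda_g=-B^{-\top}f_y^\top\lambda$, so $\lambda$ solves a homogeneous linear equation and $\ell_0=0$ would make all multipliers vanish. Moreover, $\lambda^\top\zeta_x$ is constant and vanishes at $t=0$.

Suppose now that the defect is at most one, and put $G:=\gamma_{m-1}$. Induction gives $\gamma_{j,x}[t]=H_j$ for $j<m$. Hence

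$$G[t]=0,\qquad G_z[t]=(H_{m-1},0,0),\qquad \Lambda=\tfrac{d}{dt}G_z[t]+G_x[t]f_z[t].\tag{2.4}$$

In particular, $\frac d{dt}G_z[t]$ is Lipschitz continuous, and solutions of (2.2) satisfy $G_z[t]\zeta=0$. The deviation from Hessenberg structure is measured by

$$M(t,z):=B(t)^{-1}G_y(z),$$

which vanishes at $z=\hat z(t)$. Our last assumption restricts this matrix.

**(H4)** The defect is at most one, and there are $K,r>0$ such that
$$\|(I+i\omega M(t,z))^{-1}\|\le K\qquad\text{for all }\omega\in\mathbb R,\ t\in[0,1],\ |z-\hat z(t)|\le r.$$

No condition is imposed on the rank of $M$.

## 3. Necessary conditions

Let (H1)–(H4) hold. The linearization of $G(z)$ takes values in $W^{1,\infty}$, while $G(z)$ itself may lie only in $L^\infty$. This loss of a derivative prevents a direct use of Lyusternik's theorem. We show in three steps that Lipschitz solutions of (2.2) are nevertheless tangent to the solution set of (1.1). A fourth step produces the multipliers.

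*Step 1: a linear estimate.* For $\tau>0$ let $\nabla_\tau\psi(t)=(\psi(t+\tau)-\psi(t-\tau))/(2\tau)$, and put $n=n_y$. We claim that there are $\sigma_0,\kappa>0$, depending only on $n$ and $K$, with the following property.

Let $M:\mathbb R\to\mathbb R^{n\times n}$ be bounded, with $\operatorname{Lip}M\le\sigma_0$ and $\|(I+i\omega M(t))^{-1}\|\le K$ for all real $\omega,t$. Then $I+M\nabla_\tau$ is invertible on the bounded continuous functions, and $\vartheta=(I+M\nabla_\tau)^{-1}\phi$ satisfies

$$\|\vartheta\|_\infty\le\kappa\|\phi\|_\infty,\qquad \operatorname{Lip}\vartheta\le\kappa\operatorname{Lip}\phi.\tag{3.1}$$

Fix $t$ and put $A=M(t)$. On the unit circle $|s|=1$ consider

$$R(s)=\Big(I+\frac{s-s^{-1}}{2\tau}A\Big)^{-1}=\sum_{j\in\mathbb Z}R_js^j,\qquad Q(s)=\frac{s-s^{-1}}{2\tau}R(s)=\sum_{j\in\mathbb Z}Q_js^j .$$

Each entry $\sum r_js^j$ of $R$ is a rational function of degree at most $2n$, bounded by $K$ on the circle. Following [2], consider the four Hankel matrices $(r_{\pm(j+l+1)})_{j,l\ge0}$ and $(r_{\pm(j+l+2)})_{j,l\ge0}$. They are blocks of a multiplication operator of norm at most $K$. By Kronecker's theorem [13, Chapter 1], the rank of a Hankel matrix with rational symbol is at most the degree of the symbol.

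The trace norm of each matrix is therefore at most $2nK$, and so is the sum of the moduli of its diagonal entries. Thus $\sum|r_j|\le(8n+1)K$. With $K_1=n^2(8n+1)K$, the identity $\tau sQ'(s)=\frac12(s+s^{-1})R(s)^2$ gives

$$\sum_j\|R_j\|\le K_1,\qquad \sum_j|j|\tau\|Q_j\|\le K_1^2.\tag{3.2}$$

Let $\vartheta+M\nabla_\tau\vartheta=\phi$ with $\vartheta$ bounded. Write $\vartheta_j,\phi_j$ for the values at $t+j\tau$, and put $N_j=A-M(t+j\tau)$. We invert $I+A\nabla_\tau$ and sum by parts to obtain

$$\vartheta(t)=\sum_jR_j\phi_j+\sum_j\Big(Q_jN_j+\frac{R_{j-1}(N_{j-1}-N_j)-R_{j+1}(N_{j+1}-N_j)}{2\tau}\Big)\vartheta_j .$$

By (3.2), the second sum is bounded by $\sigma_0(K_1^2+K_1)\|\vartheta\|_\infty$. Choose $\sigma_0=1/(4K_1^2+4K_1)$. Then $\|\vartheta\|_\infty\le2K_1\|\phi\|_\infty$. The same estimate holds for $\alpha M$ with $0\le\alpha\le1$, so the method of continuity gives invertibility.

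Applying the estimate to $\vartheta(\cdot+h)-\vartheta$ yields
$$\operatorname{Lip}\vartheta\le2K_1\big(\operatorname{Lip}\phi+\sigma_0\|\nabla_\tau\vartheta\|_\infty\big).$$
The right side is finite if $\phi$ is Lipschitz continuous, and $\|\nabla_\tau\vartheta\|_\infty\le\operatorname{Lip}\vartheta$. This proves (3.1) with $\kappa=4K_1$.

*Step 2: smooth approximate solutions.* Let $\zeta$ be a Lipschitz solution of (2.2). Put $z^\varepsilon=\hat z+\varepsilon\zeta$ and $\delta=\varepsilon^{5/4}$. Order symbols refer to $\varepsilon\downarrow0$ and are uniform in $t$. Taylor's formula and (2.4) give

$$\dot x^\varepsilon=f(z^\varepsilon)+O(\varepsilon^2),\qquad \operatorname{Lip}G(z^\varepsilon)=O(\varepsilon^2),\qquad \operatorname{Lip}G_w(z^\varepsilon)=O(\varepsilon).\tag{3.3}$$

Fix $\rho\in C_c^\infty(0,1)$ with $\rho\ge0$ and $\int\rho=1$, and define

$$\overline\psi(t)=\int_0^1\rho(s)\,\psi((1-\delta)t+\delta s)\,ds,\qquad \tilde z:=\overline{z^\varepsilon}.$$

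Then $\tilde z=z^\varepsilon+O(\delta)$ and $\dot{\tilde z}=(1-\delta)\overline{\dot z^\varepsilon}$, and $\tilde z^{(j)}=O(\delta^{1-j})$ for $j\ge1$. For any smooth $F$, expansion about $\tilde z(t)$ gives $\overline{F(z^\varepsilon)}=F(\tilde z)+O(\delta^2)$. Hence

$$\dot{\tilde x}=(1-\delta)f(\tilde z)+O(\varepsilon^2).\tag{3.4}$$

The difference $\overline{\psi_1\psi_2}-\overline{\psi_1}\,\overline{\psi_2}$ is bounded by the product of the oscillations of $\psi_1$ and $\psi_2$ on an interval of length $\delta$. For the pair $G_x(z^\varepsilon),\dot x^\varepsilon$ this is $O(\delta^2)$, since both are Lipschitz continuous. For the pair $G_w(z^\varepsilon),\dot w^\varepsilon$ it is $O(\varepsilon\delta)$ by (3.3). Therefore

$$\tfrac d{dt}G(\tilde z)=(1-\delta)\,\overline{\tfrac d{dt}G(z^\varepsilon)}+O(\varepsilon\delta)=O(\varepsilon^2).\tag{3.5}$$

Since $\frac d{dt}G_z[t]$ is Lipschitz continuous, we also have

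$$\tfrac d{dt}G_z(\tilde z)=\overline{G_{zz}(\hat z)\dot{\hat z}}+O(\varepsilon)=\tfrac d{dt}G_z[t]+O(\varepsilon).\tag{3.6}$$

For small vectors $q$ define

$$\Pi(t,q)=(G_xf)(\tilde z(t)+q)+G_w(\tilde z(t)+q)\,\dot{\tilde w}(t).$$

Every derivative $\partial_t^j\partial_q^l\Pi$ is $O(\delta^{-j})$. From (2.4) and (3.4)–(3.6) we get

$$\Pi(t,0)=\delta\,(G_xf)(\tilde z)+O(\varepsilon^2),\qquad \Pi_q(t,0)=\Lambda(t)+O(\varepsilon).\tag{3.7}$$

On an interval of length $h$ we have the interpolation inequality $\|\dot\psi\|_\infty\le C(h^{-1}\operatorname{osc}\psi+h^2\|\psi'''\|_\infty)$. Apply it to $\Pi(\cdot,0)-\delta(G_xf)(\tilde z)$ with $h=\delta\varepsilon^{2/3}$, and to $\Pi_q(\cdot,0)$ with $h=\delta\varepsilon^{1/3}$. This gives $\Pi_t(t,0)=O(\varepsilon^{1/12})$ and $\Pi_{tq}(t,0)=O(\varepsilon^{2/3}/\delta)$. Since $\Pi_{tqq}=O(1/\delta)$, it follows that

$$\Pi_t(t,q)=o(1),\qquad \Pi_q(t,q)=\Lambda(t)+o(1)\qquad\text{for }q=O(\delta).\tag{3.8}$$

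*Step 3: exact solutions.* Let
$$b(z)=\big(G(z),\gamma_{m-2}(x),\dots,\gamma_0(x),D(x-x^0)\big).$$
A Lipschitz solution of $\dot x=f(z)$ satisfies (1.1) if $b(z(0))=0$ and $\frac d{dt}G(z)=0$. At $\hat z(0)$ we have $b=0$, $b_x=E$ and $b_w=0$. The implicit function theorem gives a smooth map $X$ near $\hat z(0)$ with $b(X(z),w)=0$ and $|X(z)-x|\le C|b(z)|$.

Let $L,N,\sigma>0$ be constants to be chosen. Below, order symbols may depend on them, but $C$ and $C_1$ do not. Consider the compact convex set

$$\mathcal S=\{\vartheta\in C([0,1],\mathbb R^{n_y}):\ \|\vartheta\|_\infty\le N\delta,\ \operatorname{Lip}\vartheta\le\sigma\}.$$

For $\vartheta\in\mathcal S$ put $\theta=e^{Lt}\vartheta$ and $w=(\tilde y+\theta,\tilde u)$. Let $x$ solve $\dot x=f(x,w)$ with $x(0)=X(\tilde x(0),w(0))$. Put $z=(x,w)$ and $q=z-\tilde z$.

Because $E\zeta_x(0)=0$ and $b_w(\hat z(0))=0$, we have $|b(\tilde x(0),w(0))|\le C\delta$ for small $\varepsilon$. By (3.4) and Gronwall's inequality, $x$ exists on $[0,1]$ and

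$$|x(t)-\tilde x(t)|\le C\delta e^{Lt}(1+N/L),\qquad \dot x-\dot{\tilde x}=O(\delta).\tag{3.9}$$

Now $\frac d{dt}G(z)=\Pi(t,q)+G_y(z)\dot\theta$. With $M=M(t,z(t))$, this expression vanishes exactly when

$$\vartheta+M\dot\vartheta=\phi,\qquad \phi:=e^{-Lt}B^{-1}\big(B\theta-\Pi(t,q)\big)-LM\vartheta.\tag{3.10}$$

We have $M=O(\varepsilon)$, and (3.6) gives $\frac d{dt}G_y(\tilde z)=O(\varepsilon)$. Together with (3.9), this implies $\operatorname{Lip}M\le Ce^L\sigma+o(1)$. By (3.7)–(3.9),

$$B\theta-\Pi(t,q)=-\Pi(t,0)-\Lambda_x(x-\tilde x)+o(\delta),$$
$$\tfrac d{dt}\big(B\theta-\Pi(t,q)\big)=\dot B\theta-\Lambda_x(\dot x-\dot{\tilde x})+o(1)=o(1).$$

Thus, uniformly on $\mathcal S$,

$$\|\phi\|_\infty\le C_1\delta(1+N/L)+o(\delta),\qquad \operatorname{Lip}\phi=o(1).$$

Choose $L=2\kappa C_1$ and $N=4\kappa C_1$, and then choose $\sigma$ with $Ce^L\sigma<\sigma_0$. Extend $M$ and $\phi$ to $\mathbb R$ by their endpoint values. For small $\varepsilon$ and every $\tau>0$, (3.1) shows that

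$$\vartheta\longmapsto\big((I+M\nabla_\tau)^{-1}\phi\big)\big|_{[0,1]}$$

maps $\mathcal S$ into itself. This map is continuous, because $M$ and $\phi$ depend continuously on $\vartheta$ in the maximum norm. Schauder's theorem gives a fixed point $\vartheta_\tau$.

Along a sequence $\tau\to0$ the fixed points converge uniformly to some $\vartheta\in\mathcal S$. Their difference quotients are bounded by $\sigma$ and converge weakly\* to $\dot\vartheta$. Hence $\vartheta$ solves (3.10). We have found a Lipschitz solution $z_\varepsilon$ of (1.1) with

$$\|z_\varepsilon-\hat z-\varepsilon\zeta\|_\infty=O(\varepsilon^{5/4}).\tag{3.11}$$

*Step 4: multipliers.* Let $\hat z$ be a weak local minimizer. If $c[t]+c_z[t]\zeta<0$ on $[0,1]$, then $z_\varepsilon$ is feasible for small $\varepsilon$, and so $\varphi'(\hat x(1))\zeta_x(1)\ge0$. Separation in $\mathbb R\times C([0,1],\mathbb R^{n_c})$ gives $\ell_0\ge0$ and a vector measure $\nu\ge0$, not both zero, such that

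$$\ell_0\varphi'(\hat x(1))\zeta_x(1)+\int(c[t]+c_z[t]\zeta)^\top d\nu\ge0$$

for all Lipschitz solutions of (2.2). These form a linear space. Hence $\nu_i$ is supported in $\{c_i[t]=0\}$, and the part that is linear in $\zeta$ vanishes.

Eliminate $\zeta_y=-B^{-1}(\Lambda_x\zeta_x+\Lambda_u\zeta_u)$. Then $\dot\zeta_x=\mathsf A\zeta_x+\mathsf B\zeta_u$ and $c_z\zeta=\mathsf C\zeta_x+\mathsf D\zeta_u$ with Lipschitz matrices $\mathsf A,\mathsf B,\mathsf C,\mathsf D$. For all Lipschitz $\zeta_u$ and all $\zeta_x(0)\in\ker E$,

$$\ell_0\varphi'(\hat x(1))\zeta_x(1)+\int(\mathsf C\zeta_x+\mathsf D\zeta_u)^\top d\nu=0.\tag{3.12}$$

By (H3) and a partition of unity, there is a smooth $v$ with $(\mathsf Dv)_i\ge1$ wherever $c_i[t]=0$. Take $\zeta_x(0)=0$ and $\zeta_u=\psi v$ with smooth $\psi\ge0$. Then (3.12) gives $\sum_i\int\psi\,d\nu_i\le C\|\psi\|_{L^1}$. Thus $d\nu=\eta\,dt$ with $\eta\in L^\infty$.

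Let $\dot\lambda=-\mathsf A^\top\lambda-\mathsf C^\top\eta$ and $\lambda(1)^\top=\ell_0\varphi'(\hat x(1))$. Integration by parts in (3.12) gives $\mathsf B^\top\lambda+\mathsf D^\top\eta=0$ and $\lambda(0)\perp\ker E$. With $\lambda_g=-B^{-\top}(f_y^\top\lambda+c_y^\top\eta)$, this is (2.1).

Finally, multiplying $\mathsf B^\top\lambda+\mathsf D^\top\eta=0$ by $v^\top$ gives $|\eta|\le C|\lambda|$. If $\ell_0=0$, Gronwall's inequality would give $\lambda=0$ and $\nu=0$, which is excluded. This completes the proof of our first theorem.

**Theorem 3.1.** *Let (H1)–(H4) hold. For every Lipschitz solution $\zeta$ of (2.2) and all small $\varepsilon>0$ there is a solution $z_\varepsilon$ of (1.1) satisfying (3.11). If $\hat z$ is a weak local minimizer of (OCP), then the local minimum principle (2.1) holds with $\ell_0=1$.*

**Remark 3.2.** Unlike in [10], bounded measurable minimizers cannot be admitted. Consider $\dot e=y$, $\dot p=u_1$, $p(0)=0$ and $0=e-u_2p^2$, with the cost
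$$\int_0^1u_1(u_2-1)+u_1^2+(u_2^2-1)^2\,dt$$
written as an additional state. Let $\hat u_2=\operatorname{sign}(t-\frac12)$, and let all other components of $\hat z$ vanish. Then (H2)–(H4) hold with $M=0$.

If $s=u_2-\hat u_2$ satisfies $|s|\le\frac12$, continuity of $e$ forces $p(\frac12)=0$. The cost is then at least $\int u_1s+u_1^2+s^2\,dt\ge0$, so $\hat z$ is a weak local minimizer. The linearized cost is $-2p(\frac12)$, and (2.3) fails.

## 4. Sharpness of the conditions

We now construct perturbations that prevent a trajectory from leaving $\hat x$. The building block is the scalar equation

$$Z+\mu\,a(t)Z^{(d)}=\psi(t),\tag{4.1}$$

where $\mu\in\mathbb C\setminus\{0\}$, $\alpha>0$, $N>0$, and one of the following cases holds:

- $d=1$, $\mu$ is purely imaginary, and $a(t)=\alpha\sin^2Nt$;
- $d\ge2$ and $a(t)=\alpha\sin Nt$.

Put $t_l=l\pi/N$ and $T=2\pi(d+1)/N$. We claim that for some $\psi\in C_c^\infty((0,T),\mathbb C)$ equation (4.1) has no solution in $W^{d,\infty}(0,T)$.

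Let $d=1$. Let $\Theta$ be a purely imaginary primitive of $1/(\mu a)$ on $(t_0,t_1)$. Take $\psi=\mu a\exp(-\Theta)\chi$, where $\chi\in C_c^\infty(t_0,t_1)$ has integral one. A Lipschitz solution satisfies $|Z|\le Ca$ near $t_0$ and $t_1$, so it vanishes at both points. It also satisfies $(\exp(\Theta)Z)'=\chi$. Since $|\exp\Theta|=1$, integration gives $0=1$.

Let $d\ge2$, and call $(Z,\dots,Z^{(d-1)})$ the jet of $Z$. A $W^{d,\infty}$ solution of the homogeneous equation on an interval vanishes identically if its jet vanishes at one point $t_*$. It suffices to prove this locally. If $a(t_*)\ne0$, it is standard. Otherwise $t_*$ is a simple zero of $a$, and

$$|Z^{(d)}(t)|\le C\,\frac{|Z(t)|}{|t-t_*|}\le C\,|t-t_*|^{d-1}\operatorname*{ess\,sup}_{|s-t_*|\le|t-t_*|}|Z^{(d)}(s)|.$$

This forces $Z=0$ near $t_*$.

On $(t_{l-1},t_l)$ the homogeneous solutions form a space of dimension $d$. Those with $Z^{(d)}$ bounded near $t_l$ are determined by their jet at $t_l$ and satisfy $Z(t_l)=0$. They form a space of dimension at most $d-1$. So some homogeneous solution has unbounded $d$-th derivative near $t_l$. Multiply it by a cutoff that is zero near $t_{l-1}$ and one near $t_l$, and extend the product by zero to a function $Y_l$ on $[0,t_l)$. Then
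$$\psi_l:=Y_l+\mu aY_l^{(d)}\in C_c^\infty(t_{l-1},t_l).$$

Suppose that (4.1) were solvable for each of $\psi_1,\dots,\psi_{d+1}$. Then some nontrivial combination $\sum\beta_l\psi_l$ would have a solution $Z$ with zero jet at $0$. Let $l$ be the first index with $\beta_l\ne0$. Uniqueness gives $Z=\beta_lY_l$ on $[0,t_l)$, so $Z^{(d)}$ is unbounded. This contradiction proves the claim.

If $\mu$ is real, the same argument gives a real $\psi$. In all cases we extend $\psi$ with period $T$. Then (4.1) has no $W^{d,\infty}$ solution on any interval of length $2T$. The same is true for every nonzero real multiple of $\psi$.

Next we embed (4.1) in a system. Call a set $\mathcal A$ of real $n_y\times n_y$ matrices *resonant* if for every $\varepsilon>0$ there are $A\in\mathcal A$ and a real matrix $\Delta$ with $\|\Delta\|<\varepsilon$ such that $(I+\Delta)^{-1}A$ has a nonzero purely imaginary eigenvalue. Assume that

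$$d=1\text{ and $\mathcal A$ is resonant},\qquad\text{or}\qquad 2\le d\le m\text{ and $\mathcal A$ contains some }A\ne0.\tag{4.2}$$

In the second case the choice $(I+\Delta)^{-1}=I+sA^\top$, with small $s\ne0$, gives $(I+\Delta)^{-1}A$ a nonzero trace. So in both cases there are arbitrarily small $\Delta$, matrices $A\in\mathcal A$ and vectors $v\ne0$ with $v^\top(I+\Delta)^{-1}A=\mu v^\top$, where $\mu$ is admissible in (4.1).

If $\mu$ is real, take $v$ and $\psi$ real. Otherwise $v^\top$ maps $\mathbb R^{n_y}$ onto $\mathbb C$. Either way there is a smooth real $\phi$ with $v^\top(I+\Delta)^{-1}\phi=\psi$. Setting $Z=v^\top e$, we see that

$$(I+\Delta)e+a(t)Ae^{(d)}=\phi(t)\tag{4.3}$$

has no $W^{d,\infty}$ solution on any interval of length $2T$.

Now take a smooth Hessenberg DAE of index $k$ and any feasible process $\hat z$ for which $E$ is square and nonsingular. Let $P$ be a linear map on the state space. Extend $\hat x$ to $\mathbb R$ by its endpoint values, and put $\varrho(t,p)=|p-P\hat x(t)|$ and $r_j=4^{-j}$ for $j\ge1$. Choose smooth functions $\chi_j(t,p)\ge0$ with compact support such that

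$$\operatorname{supp}\chi_j\subset\{t>0,\ r_j<\varrho<4r_j\},\qquad \chi_j=1\ \text{ on }\{r_j^2\le t\le1,\ 2r_j\le\varrho\le3r_j\}.$$

Their supports are disjoint. For each $j$ choose an instance of (4.3) with $2T_j\le r_j^2$. Select first $\Delta_j$ and $A_j$, then $\alpha_j$, and then the size of $\phi_j$, so that $\chi_j\Delta_j$, $\chi_ja_jA_j$ and $\chi_j\phi_j$ have $C^j$ norm at most $2^{-j}$. The sums

$$\boldsymbol\Delta=\sum_j\chi_j\Delta_j,\qquad \mathbf A=\sum_j\chi_ja_jA_j,\qquad \boldsymbol\phi=\sum_j\chi_j\phi_j$$

are smooth and vanish with all derivatives where $\varrho=0$. We replace the algebraic equation by

$$0=\big(I+\boldsymbol\Delta(t,Px)\big)g(x)+\mathbf A(t,Px)\,\gamma_d(z)-\boldsymbol\phi(t,Px).\tag{4.4}$$

The process $\hat z$ remains feasible. Let $z$ be any feasible process of the new problem with $x(0)$ close to $\hat x(0)$. The differential equations are unchanged, so $e=g(x)$ lies in $W^{m,\infty}$ and $e^{(d)}=\gamma_d(z)$. Put $\varrho(t)=\varrho(t,Px(t))$.

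Suppose that $\varrho(0)>0$. Then all $\chi_j(t,Px(t))$ vanish near $t=0$, and so does $e$. Hence $x(0)$ satisfies the initial conditions and the original hidden constraints. Since $E$ is nonsingular, $x(0)=\hat x(0)$, which is a contradiction. Thus $\varrho(0)=0$.

Suppose that $\varrho$ does not vanish identically, and let $L$ be its Lipschitz constant. For all large $j$ it passes from $2r_j$ to $3r_j$ on an interval during which it stays between these values. This interval has length at least $r_j/L\ge2T_j$ and starts no earlier than $2r_j/L\ge r_j^2$. On it, $e$ solves the $j$-th instance of (4.3), which is impossible. We have obtained the following result.

**Theorem 4.1.** *Let $\hat z$ be any feasible process of a smooth Hessenberg DAE of index $k$ with square nonsingular $E$. Let $P$ be linear and let (4.2) hold. Then there are smooth functions $\boldsymbol\Delta,\mathbf A,\boldsymbol\phi$ with the following properties.*

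(i) *They vanish to infinite order along $(t,P\hat x(t))$.*

(ii) *Every value of $\mathbf A$ is a real multiple of an element of $\mathcal A$, and a nonnegative multiple if $d=1$.*

(iii) *With the algebraic equation (4.4), every feasible process starting near $\hat x(0)$ satisfies $Px\equiv P\hat x$.*

Condition (4.2) can be met whenever $k\ge3$ or $n_y\ge2$. With $P=I$, an arbitrary feasible process then becomes a weak local minimizer for every cost $\varphi$, although no derivative of the data along it has changed.

It remains to compare resonance with (H4). Let $\mathcal M$ be a set of real square matrices, of varying sizes, such that

$$A\in\mathcal M\quad\Longrightarrow\quad \alpha A\in\mathcal M\ \ (\alpha\ge0)\quad\text{and}\quad\operatorname{diag}(A,A)\in\mathcal M.\tag{4.5}$$

The second condition allows a model to contain two copies of a component. We say that (OCP) has *type $\mathcal M$* at $\hat z$ if (H1)–(H3) hold, the defect is at most one, and for some $r>0$ we have $M(t,z)\in\mathcal M$ whenever $|z-\hat z(t)|\le r$.

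**Theorem 4.2.** *Fix $k\ge2$.*

(a) *Let $\mathcal M$ satisfy (4.5). The local minimum principle holds at every weak local minimizer of type $\mathcal M$ if and only if, for each $n$,*
$$\|(I+iA)^{-1}\|\ \text{ is bounded over }A\in\mathcal M\cap\mathbb R^{n\times n}.\tag{4.6}$$
*Here a singular matrix $I+iA$ counts as a violation.*

(b) *Let $2\le d\le k-1$, and let $A\ne0$ be any real square matrix. There is a problem of defect at most $d$, with $\gamma_{m-d,y}(z)\in\mathbb RA$ for all $z$, that has a weak local minimizer satisfying (H1)–(H3) but not the local minimum principle.*

*The counterexamples in (a) and (b) have no mixed constraints. They agree to infinite order along the minimizer with a linear Hessenberg problem with constant coefficients.*

*Proof.* For real $A$, the inverses of $I+iA$ and $I-iA$ have the same norm. So (4.5) and (4.6) imply (H4), and Theorem 3.1 gives sufficiency in (a).

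Suppose that (4.6) fails for some $n$. For $0<\varepsilon<1$ choose $A\in\mathcal M$ and a unit vector $v\in\mathbb C^n$ with $|(I+iA)v|<\varepsilon$. Put $\Gamma=-(I+iA)vv^*$ and

$$\Delta=\begin{pmatrix}\operatorname{Re}\Gamma&-\operatorname{Im}\Gamma\\ \operatorname{Im}\Gamma&\operatorname{Re}\Gamma\end{pmatrix},\qquad V=\begin{pmatrix}v\\-iv\end{pmatrix}.$$

Then $\|\Delta\|<\varepsilon$ and $\Delta V=(\Gamma v,-i\Gamma v)$. Hence $(I+\Delta+i\operatorname{diag}(A,A))V=0$, so $i$ is an eigenvalue of $(I+\Delta)^{-1}\operatorname{diag}(A,A)$. Therefore $\mathcal A=\mathcal M\cap\mathbb R^{2n\times2n}$ is resonant. For (a) we use this set with $d=1$. For (b) we use $\mathcal A=\{A\}$.

In both cases we start from the problem of minimizing $p(1)$ subject to

$$e^{(m)}=y,\qquad p^{(m)}=u,\qquad 0=e,\qquad p(0)=\dots=p^{(m-1)}(0)=0,$$

where $p$ is scalar and the size of $e$ matches $\mathcal A$. This is a Hessenberg problem of index $k$ with $B=I$. Apply Theorem 4.1 to the zero process with $Px=p$. The algebraic equation becomes

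$$0=(I+\boldsymbol\Delta(t,p))e+\mathbf A(t,p)e^{(d)}-\boldsymbol\phi(t,p).$$

Its time derivatives of order less than $m-d$ contain neither $y$ nor $u$. The derivative of order $m-d$ has $y$-Jacobian $\mathbf A(t,p)$. The linearization is unchanged, so (H1)–(H3) hold and the problem belongs to the required class.

Every nearby feasible process has $p\equiv0$, so the zero process is a weak local minimizer. The linearized system has the solution $e=0$, $y=0$, $u=1$, $p=t^m/m!$, which violates (2.3). ∎

**Remark 4.3.** Condition (4.6) holds for symmetric matrices. It also holds for normal matrices whose eigenvalues satisfy $|\operatorname{Re}\mu|\ge\beta|\mu|$ with a fixed $\beta>0$, and the bound is then $1/\beta$. It fails for every class (4.5) that contains a nonzero skew-symmetric or nilpotent matrix, for instance the triangular matrices. A real spectrum is therefore neither necessary nor sufficient.

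## 5. Examples

Consider first a mechanical system whose velocity constraint is relaxed by a potential $W$:

$$\dot q=v,\qquad \mathsf M(q)\dot v=F(q,v,u)+\mathsf G(q)^\top y,\qquad 0=\mathsf G(q)v+\nabla_yW(q,v,y).$$

Let $\mathsf M$ be symmetric positive definite, let $\mathsf G$ have full row rank, and let $\nabla_yW$ vanish with its first derivatives along $\hat z$. Then $k=2$, the matrix $B=\mathsf G\mathsf M^{-1}\mathsf G^\top$ is positive definite, and $B^{1/2}MB^{-1/2}=B^{-1/2}W_{yy}B^{-1/2}$ is symmetric. So (H4) holds whatever the rank and signature of $W_{yy}$ may be.

The second example shows the threshold in a polynomial family. Identify $\mathbb R^2$ with $\mathbb C$ and fix $|\mu|=1$. Minimize $p(1)$ subject to

$$\dot e=y,\qquad \dot p=0,\qquad 0=e+p^2t(1-t)(\mu y-1),$$

where $e,y$ are complex and the real initial value $p(0)$ is free. At the zero process, (H1)–(H3) hold with $k=2$, and the linearization does not depend on $\mu$.

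If $\operatorname{Re}\mu\ne0$, then (H4) holds with $K=1/|\operatorname{Re}\mu|$. Theorem 3.1 gives feasible processes with $p=-\varepsilon+o(\varepsilon)$, as the linearization predicts.

Let $\mu=i$, and suppose that a feasible process has $p\ne0$. Then $e(0)=e(1)=0$. With $s=p^{-2}$ and $\chi(t)=(t/(1-t))^{-is}$, the equations give $(\chi e)'=-i\chi$. Integration yields

$$0=\int_0^1\chi\,dt=\Gamma(1-is)\Gamma(1+is)=\frac{\pi s}{\sinh\pi s},$$

which is false. So the zero process is the only feasible one. It is the global minimizer, and it violates (2.3). The obstruction is exponentially small as $p\to0$.

Finally, the sufficient conditions of [10, Theorem 4.1] do not extend under (H4). For an integer $N\ge3$ consider the scalar problem

$$\text{minimize }\ -e(1)+\int_0^1y^2+u^2\,dt\qquad\text{subject to}\qquad \dot e=y,\quad 0=e-y^N.$$

Without the term $y^N$, the zero process satisfies the hypotheses of that theorem, and the Riccati equation has the zero solution. The term $y^N$ changes no derivative of order less than $N$ at this process, and (H4) holds with $K=1$. For $t_*<1$ put

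$$u=0,\qquad y(t)=\Big(\tfrac{N-1}{N}\max\{t-t_*,0\}\Big)^{1/(N-1)},\qquad e=y^N.$$

These processes are feasible and tend to zero in $W^{1,\infty}\times L^\infty\times L^\infty$ as $t_*\to1$. Their cost is at most $-(1-y(1))e(1)<0$. Hence the zero process is not a weak local minimizer.

## 6. Conclusions

For smooth data, Lipschitz minimizers and regular mixed constraints, the local minimum principle of [10] extends to DAEs of defect one under the resolvent condition (H4). This condition is exact for classes of matrices closed under nonnegative scaling and doubling. From defect two on, confining the leading matrix to a nonzero linear space does not save the principle.

Necessity has been proved for classes. We do not claim it for a single DAE, or for a fixed number of algebraic variables without doubling. The counterexamples of defect two use coefficients that change sign, so the effect of sign conditions at that defect is not settled here.
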